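# A SHORT PROOF OF MALIVERT'S MULTIPLIER RULE IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** Nous donnons une preuve courte de la règle des multiplicateurs de Malivert. Le cadre est le sien : cônes d'ordre et contrainte ensembliste convexe d'intérieurs non vides, dérivées directionnelles uniformes convexes (multivoque pour le critère), contrainte d'égalité entre espaces de Banach dont la dérivée est d'image fermée, et condition de régularité. Il suffit de séparer une seule fois un cône ouvert d'un sous-espace. L'hypothèse de facteur direct devient inutile.

**ABSTRACT.** We give a short proof of Malivert's multiplier rule for local weak minima. The setting is his: ordering cones and a convex set constraint with non-empty interiors, convex uniform directional derivatives (set-valued for the objective), an equality constraint between Banach spaces whose derivative has closed range, and a regularity condition. One separation of an open cone from a subspace gives the Fritz John form of the rule and, when the linearized constraints are strictly feasible, its Kuhn–Tucker form. The range need not be a direct factor.

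**1. Introduction.** This note concerns the main result of [Malivert], Theorem 3.5 there, a multiplier rule for nonsmooth vector problems with inequality, equality and set constraints. Earlier rules of this kind were proved by [Jahn] for differentiable data and by [Khanh/Nuong] for regularly locally convex data. Malivert deduces his rule from a Farkas/Minkowski theorem for lower semicontinuous convex multimappings. He proves that theorem by separation in the product of the three image spaces, as Jahn does in the smooth case. We know of no other proof in this generality. The more recent rules of [Bachir/Blot] and [Bachir/Lyu] concern scalar objectives on open sets, under different differentiability assumptions.

We keep the direction as a variable and leave the equality constraint out of the set to be separated. That set is then the strict epigraph of the derivatives over an open cone of directions. A single functional, positive on this set and zero on the kernel of the linearized equality constraint, gives every assertion about multipliers. No Farkas/Minkowski theorem, distinction of cases or projection is needed.

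The ingredients are classical. Separating open cones from the kernel of the derivative and then applying the annihilator lemma is the scheme of [Dubovitskii/Milyutin]; see also [Girsanov]. Separation of an epigraphical cone is familiar for scalar objectives, for instance in [Bivas/Krastanov/Ribarska, Th. 3.3]. Our contribution is to arrange these ideas so that one cone gives the whole of Malivert's rule. Lemma 1.1 and Proposition 2.1 below adapt the elementary arguments of his Lemmas 1.3 and 1.4 and Proposition 3.1, and are proved in full. Deducing that the objective multiplier is nonzero from a strict inequality is also his device.

The rest of this section fixes the setting. The second section treats the regularity condition, the third proves the rule, and the last gives a converse.

All spaces are real. Let $X,W$ be Banach spaces and $Y,Z$ normed spaces. Let $C\subset Y$ and $D\subset Z$ be proper closed convex cones and $\Omega\subset X$ a convex set, all three with non-empty interior. Given $f:X\to Y$, $g:X\to Z$ and $p:X\to W$, consider

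$$\min\{f(u)\mid u\in S\},\qquad S=\{u\in\Omega\mid g(u)\in -D,\ p(u)=0\}.\tag{$\mathcal P$}$$

Fix $x\in S$. It is a *local weak minimum* if $f(u)-f(x)\notin-\operatorname{int}C$ for all $u\in S$ near $x$. The *contingent cone* $T_xS$ consists of the $h$ for which there are $t_n\to0^+$ and $k_n\to h$ with $x+t_nk_n\in S$; the same notation is used for other sets. Write

$$\Delta_tf(k)=t^{-1}[f(x+tk)-f(x)].$$

The set $f'(x,h)$ consists of the $y\in Y$ such that, for each neighborhood $U$ of $0$, one has $\Delta_tf(k)\in y+U-C$ for all $(t,k)$ near $(0,h)$ with $t>0$.

Throughout the paper we make Malivert's three differentiability assumptions.

- **(H1)** $f$ is *regularly lower uniformly differentiable* at $x$. That is, the sets $F(h)=f'(x,h)$ are non-empty, and for $h,k\in X$ and $\theta\in[0,1]$,
$$\theta F(h)+(1-\theta)F(k)\subset F(\theta h+(1-\theta)k)+C.$$
- **(H2)** $g$ is *regularly locally convex* at $x$. That is, $G(h)=g'(x)\cdot h=\lim_{t\to0^+,\,k\to h}\Delta_tg(k)$ exists for every $h$, and for $h,k\in X$ and $\theta\in[0,1]$,
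$$\theta G(h)+(1-\theta)G(k)\in G(\theta h+(1-\theta)k)+D.$$
- **(H3)** $p$ is Fréchet differentiable at $x$, and $P=p'(x)$ has closed range.

Let $C^*$ and $D^*$ be the cones of continuous linear functionals that are nonnegative on $C$ and $D$ respectively. Put

$$D_x^*=\{\mu^*\in D^*\mid\mu^*g(x)=0\},\qquad K=(D_x^*)^*=\{z\in Z\mid\mu^*z\ge0\text{ for all }\mu^*\in D_x^*\}.$$

By its definition, the convex cone $K$ contains $D$ and $\pm g(x)$.

**1.1 LEMMA.** (a) *For $s>0$ and $h,k\in X$ we have $F(sh)=sF(h)$, $G(sh)=sG(h)$ and*

$$F(h)+F(k)\subset F(h+k)+C,\qquad G(h)+G(k)\in G(h+k)+D.$$

(b) *The set $\{(h,v)\mid v\in F(h)+\operatorname{int}C\}$ is open, and $G$ is continuous.*

**PROOF:** (a) Homogeneity follows from $\Delta_tf(sk)=s\Delta_{st}f(k)$ and the same identity for $g$. The inclusions are then (H1) and (H2) with $\theta=1/2$.

(b) Let $y\in F(h)$ and $c\in\operatorname{int}C$. The definition of $F(h)$, with $U=c-\operatorname{int}C$, gives an open set $N\ni h$ and $t_0>0$ such that

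$$\forall k\in N\quad\forall t\in(0,t_0)\qquad\Delta_tf(k)\in y+c-\operatorname{int}C.\tag{1.1}$$

Since $N$ is a neighborhood of each of its points, $y+c\in F(k)$ for all $k\in N$. Our set therefore contains the neighborhood $N\times(y+c+\operatorname{int}C)$ of $(h,y+2c)$, and each of its points has this last form.

For $G$, let $t\to0^+$ in the inequality $\|\Delta_tg(k)-G(h)\|\le\varepsilon$, which holds for $(t,k)$ near $(0,h)$. $\square$

**2. Regularity condition.** As in [Malivert], set

$$H_x=\{h\in(\operatorname{int}\Omega)-x\mid G(h)\in-\operatorname{int}K,\ Ph=0\}.$$

We write $x\in\Theta$ when $F(h)\cap-\operatorname{int}C=\emptyset$ for every $h\in H_x$. The regularity condition is

$$H_x\subset T_xS.\tag{R1}$$

**2.1 PROPOSITION.** *If $x$ is a local weak minimum satisfying* (R1), *then $x\in\Theta$.*

**PROOF:** Suppose that $h\in H_x$ and $y\in F(h)\cap-\operatorname{int}C$. By (R1) there are points $x_n=x+t_nk_n\in S$ with $t_n\to0^+$ and $k_n\to h$. Then (1.1) with $c=-y$ gives $f(x_n)-f(x)\in-\operatorname{int}C$ for large $n$. As $x_n\to x$, this contradicts local weak minimality. $\square$

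The following criterion is used only in Corollary 3.3 and plays no part in the main proof.

**2.2 PROPOSITION.** *If $\ker P\subset T_x(p^{-1}(0))$, then* (R1) *holds.*

**PROOF:** Since $-g(x)\in D$, the continuous linear functionals that are nonnegative on the open convex cone $B=\operatorname{int}D+\mathbf R^+g(x)$ are exactly those of $D_x^*$. The bipolar theorem gives $K=\overline B$, hence $\operatorname{int}K=B$.

Thus for $h\in H_x$ there is $s\ge0$ with $G(h)+sg(x)\in-\operatorname{int}D$. Choose $t_n\to0^+$ and $k_n\to h$ such that $p$ vanishes at $x_n=x+t_nk_n$. For large $n$ we have $x_n=(1-t_n)x+t_n(x+k_n)\in\Omega$ and

$$g(x_n)=(1-st_n)g(x)+t_n[\Delta_{t_n}g(k_n)+sg(x)]\in-D.$$

So $x_n\in S$ for large $n$, and $h\in T_xS$. $\square$

**3. Necessary optimality conditions.** We use two textbook facts.

**(A)** *If a non-empty open convex subset $E$ of a normed space does not meet a linear subspace $L$, then some continuous linear functional is strictly positive on $E$ and zero on $L$.*

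This is the geometric Hahn–Banach theorem [Rudin, Th. 3.4(a)], since a linear functional bounded on one side on a subspace vanishes there.

**(B)** *If $P:X\to W$ is a continuous linear map between Banach spaces with closed range, then every $\xi\in X^*$ vanishing on $\ker P$ equals $\nu^*P$ for some $\nu^*\in W^*$.*

This is the annihilator lemma. The functional $Ph\mapsto\xi h$ is well defined on $P(X)$, is continuous by the open mapping theorem, and extends to $W$ by the Hahn–Banach theorem.

**3.1 THEOREM.** *In the setting of Section 1, let* (H1)–(H3) *hold at $x\in S$.*

- (i) *If $x$ is a local weak minimum satisfying* (R1), *then $x\in\Theta$.*
- (ii) *If $x\in\Theta$, there is $(\lambda^*,\mu^*,\nu^*)\in C^*\times D_x^*\times W^*$ such that $(\lambda^*,\mu^*,\nu^*p'(x))\ne(0,0,0)$ and*
$$\forall h\in T_x\Omega\qquad\lambda^*f'(x,h)+\mu^*g'(x)\cdot h+\nu^*p'(x)\cdot h\subset\mathbf R^+.\tag{3.1}$$
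- (iii) *If $x\in\Theta$ and $H_x\ne\emptyset$, then* (ii) *holds with $\lambda^*\ne0$.*

This contains [Malivert, Th. 3.5]. There, (ii) asserts only $(\lambda^*,\mu^*,\nu^*)\ne(0,0,0)$, and (iii) also assumes that $p'(x)X$ is a direct factor of $W$, that is, a complemented subspace.

**PROOF:** Part (i) is Proposition 2.1. Now let $x\in\Theta$.

*The cone.* The set $A=\bigcup_{s>0}s((\operatorname{int}\Omega)-x)$ is an open convex cone. Its closure $\overline A$ contains $\Omega-x$, and hence $T_x\Omega$. Since $A$ is open, $\overline A+A=A+A=A$. In $X\times Y\times Z$ put

$$
\begin{aligned}
E&=\{(h,y,z)\mid h\in A,\ \ y\in F(h)+\operatorname{int}C,\ \ z\in G(h)+\operatorname{int}K\},\\
M&=\{(h,y,z)\mid h\in\overline A,\ \ y\in F(h)+C,\ \ z\in G(h)+K\}.
\end{aligned}
$$

The set $E$ is non-empty, and it is open by Lemma 1.1(b). Lemma 1.1(a) and $D\subset K$ give

$$sE=E\quad(s>0),\qquad M+E\subset E.\tag{3.2}$$

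As $E\subset M$, it follows that $E$ is convex.

*The separation.* The cone $E$ does not meet $L=\ker P\times\{0\}\times\{0\}$. Indeed, a common point $(h,0,0)$ could be rescaled so that $h\in(\operatorname{int}\Omega)-x$. We would then have $h\in H_x$ and $0\in F(h)+\operatorname{int}C$, contrary to $x\in\Theta$.

By (A), some continuous linear functional $\ell$ is strictly positive on $E$ and zero on $L$. By (B), it has the form

$$\ell(h,y,z)=\lambda^*y+\mu^*z+\nu^*Ph,\tag{3.3}$$

and $\ell\ne0$ means that $(\lambda^*,\mu^*,\nu^*P)\ne(0,0,0)$.

*The multipliers.* For $m\in M$, $e\in E$ and $s>0$, (3.2) gives $\ell(m)+s\ell(e)>0$. Hence $\ell\ge0$ on $M$. At the points $(h,y,G(h))$ with $h\in T_x\Omega$ and $y\in F(h)$, this is (3.1).

Since $M$ is stable under addition of the cone $\{0\}\times C\times K$, we also have $\lambda^*\ge0$ on $C$ and $\mu^*\ge0$ on $K$. As $K$ contains $D$ and $\pm g(x)$, we get $\mu^*\in D_x^*$. This proves (ii).

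Finally, if $h\in H_x$, take any $y\in F(h)+\operatorname{int}C$. Then $(h,y,0)\in E$ and $Ph=0$, so $\lambda^*y=\ell(h,y,0)>0$. This proves (iii). $\square$

**3.2 REMARK.** The original proof [Malivert, Th. 3.3 and 3.5] works with an image set in $Y\times Z\times W$. The following steps of it have disappeared.

- It distinguishes whether $P$ is onto. If so, it proves the image set open by combining the lower semicontinuity of $F$ with the openness of $P$. Our cone $E$ does not involve $P$, and is open in every case.
- It passes to a convex hull, and later uses lower semicontinuity in two approximation arguments, from $(\operatorname{int}\Omega)-x$ to $\Omega-x$ and from there to $T_x\Omega$. The relations (3.2) replace all three steps.
- For (iii), it repeats the separation in $Y\times Z\times P(X)$ and composes with a projection. Here the functional found for (ii) already satisfies (iii).

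Both proofs rest on the Hahn–Banach and open mapping theorems. The latter now enters only through the linear statement (B), which is itself the case $f=\xi$, $g\equiv-1$, $p=P$, $\Omega=X$, $x=0$ of Theorem 3.1.

The versions without (R1), namely [Malivert, Th. 3.6(i) and 3.7], follow as they do there. A problem without an equality constraint corresponds to $W=\{0\}$.

**3.3 COROLLARY.** *Let $x$ be a local weak minimum satisfying* (H1)–(H3), *with $p$ continuously Fréchet differentiable at $x$. Then* (3.1) *holds for some nonzero $(\lambda^*,\mu^*,\nu^*)\in C^*\times D_x^*\times W^*$. If $P$ is onto, then $x\in\Theta$; if in addition $H_x\ne\emptyset$, one can take $\lambda^*\ne0$.*

**PROOF:** If $P(X)\ne W$, take $\lambda^*=0$, $\mu^*=0$ and a nonzero $\nu^*$ vanishing on the closed subspace $P(X)$. If $P$ is onto, Ljusternik's theorem [Ioffe/Tihomirov, §0.2] states that $T_x(p^{-1}(0))=\ker P$. Proposition 2.2 and Theorem 3.1 then apply. $\square$

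**3.4 EXAMPLE.** Let all four spaces and $\Omega$ be $\mathbf R$, with $C=D=\mathbf R^+$, $f(u)=u$, $g\equiv-1$ and $p(u)=u^2$. Then $S=\{0\}$ and $H_0=\mathbf R$, but (3.1) forces $\lambda^*=0$. So (R1) cannot be omitted from Theorem 3.1(i), nor surjectivity from the last assertion of Corollary 3.3. Since $p'(0)X=\{0\}$ is a direct factor, the variant [Malivert, Th. 3.6(ii)] also needs an additional hypothesis of this kind. His Theorem 3.5 is not affected.

**4. Sufficient conditions for membership in $\Theta$.** The same cone shows that the conclusion of Theorem 3.1(ii) characterizes $\Theta$. For $\lambda^*\ne0$, this converse is due to [Malivert, Th. 4.1].

**4.1 PROPOSITION.** *Assume* (H1)–(H3). *If $(\lambda^*,\mu^*,\nu^*)\in C^*\times D_x^*\times W^*$ satisfies* (3.1) *and $(\lambda^*,\mu^*,\nu^*P)\ne(0,0,0)$, then $x\in\Theta$.*

**PROOF:** Define $A$ and $E$ as above, and $\ell$ by (3.3). Since $A\subset T_x\Omega$, the nonzero functional $\ell$ is nonnegative on the open set $E$, and hence strictly positive there. If $F(h)$ met $-\operatorname{int}C$ for some $h\in H_x$, then $(h,0,0)$ would be a point of $E$ at which $\ell$ vanishes. $\square$

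## REFERENCES

1. Bachir, M., Blot, J., *Lagrange multipliers in locally convex spaces*, arXiv:2305.06736.
2. Bachir, M., Lyu, R., *Multiplier rules for Dini-derivatives in a topological vector space*, arXiv:2305.06765.
3. Bivas, M., Krastanov, M., Ribarska, N., *On tangential transversality*, arXiv:1810.01809.
4. Dubovitskii, A.Ya., Milyutin, A.A., *Extremum problems in the presence of restrictions*, Zh. Vychisl. Mat. i Mat. Fiz. **5** (1965), 395–453.
5. Girsanov, I.V., "Lectures on Mathematical Theory of Extremum Problems," Springer-Verlag, Berlin, 1972.
6. Ioffe, A.D., Tihomirov, V.M., "Theory of Extremal Problems," North-Holland, Amsterdam, 1979.
7. Jahn, J., "Mathematical Vector Optimization in Partially Ordered Linear Spaces," Verlag Peter Lang, Frankfurt am Main, 1986.
8. Khanh, P.Q., Nuong, T.H., *On necessary optimality conditions in vector optimization problems*, J. Optim. Theory Appl. **58** (1988).
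9. Malivert, C., *First and second order optimality conditions in vector optimization*, Ann. Sci. Math. Québec **14** (1990).
10. Rudin, W., "Functional Analysis," 2nd ed., McGraw-Hill, New York, 1991.
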